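# A Short Convergence Proof for Federated Stochastic Multi-Level Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

LocalSMCGDAM (Zhang et al., 2024) solves federated multi-level compositional minimax problems with a linear speedup in the number of devices. Its published analysis uses ten lemmas and a Lyapunov function with $K+3$ weights, where $K$ is the number of levels. We give a short proof that needs no such function. All errors are measured in a time-averaged norm, one linear recursion controls every estimator, and the primal-dual coupling reduces to three scalar inequalities. The proof covers all step sizes of the original theorem, keeps its explicit constants, and leaves three remainder terms instead of nine. It also accounts for the bias created by averaging the inner-function estimators, which the original proof omits.

## 1. Introduction

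Deep AUC maximization benefits from taking several cross-entropy gradient steps before the AUC loss is evaluated. In federated learning, this leads to a minimax problem whose primal variable passes through $K$ nested stochastic maps. Zhang et al. (2024) proposed LocalSMCGDAM for this problem. Their Theorem 4.4 gives the rate $O(1/\sqrt{NT})$ for $N$ devices and $T$ iterations.

The proof occupies most of a forty-page paper. It derives a one-step inequality for each squared error and then solves for weights under which these inequalities telescope. This raises a question: **Can the same theorem be proved without balancing all the errors at every iteration?**

We show that it can. After averaging over time, the errors satisfy *linear* inequalities, which are solved by substitution. Our contributions are the following:

- We give a self-contained proof of the theorem, under weaker step-size conditions and with a smaller remainder.
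- We treat two effects missing from the original argument: the bias caused by averaging at the server, and the reuse of one sample for a function value and a Jacobian.
- We make explicit the homogeneity assumption that the original proof invokes, and show that the theorem is false without it.

## 2. Related Work

### 2.1. Federated Compositional Minimax Optimization

Sharma et al. (2022) analyzed local descent ascent with momentum. Zhang et al. (2023) treated one inner level, and Zhang et al. (2024) treated $K$ levels. The last work is the closest to ours, and we know of no other proof of its theorem. Zhang & Gao (2025) and Zhang et al. (2026) obtain faster rates for different algorithms, based on smoothing and variance reduction. Khanduri et al. (2023) showed that plain federated averaging can fail on compositional problems, and Gao (2024) designed a multi-level minimization method for heterogeneous data.

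### 2.2. Proof Techniques

**Small-Gain Arguments.** Bounding each signal in a feedback loop by the others is the small-gain method (Zames, 1966). Nedić et al. (2017), Hu & Lessard (2017) and Han (2020) applied it to optimization. Jiang et al. (2026) use time-averaged squared errors for multi-level minimization on one machine.

**Estimation and Averaging Errors.** The local recursion for the inner residuals is the usual one for STORM-type estimators (Cutkosky & Orabona, 2019; Chen et al., 2021) and also appears in the original proof. The averaging bias is related to the iterate bias of local SGD (Glasgow et al., 2022). The square-root stability of maximizers is a standard perturbation argument (Bonnans & Shapiro, 2000). Our contribution is to combine these tools into a short, complete analysis of this algorithm.

## 3. Federated Multi-Level Compositional Minimax Optimization

### 3.1. Problem Definition

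Device $n$ holds inner maps $g_n^{(k)}=\mathbb E[g_n^{(k)}(\cdot;\xi^{(k)})]$ for $1\le k\le K$, and an outer function $f_n=\mathbb E[f_n(\cdot,\cdot;\zeta)]$. The goal is to minimize

$$\Phi(x)=\max_y\frac1N\sum_{n=1}^N f_n(G(x),y),\qquad G=\frac1N\sum_{n=1}^N g_n^{(K)}\circ\cdots\circ g_n^{(1)}.$$

We write $y^*(x)$ for the maximizer and $\Phi^*=\inf\Phi$. For $h=(h^{(0)},\dots,h^{(K)})$ and $\xi=(\xi^{(1)},\dots,\xi^{(K)},\zeta)$, the sampled primal and dual directions are

$$U_n(h,y;\xi)=\nabla g_n^{(1)}(h^{(0)};\xi^{(1)})\cdots\nabla g_n^{(K)}(h^{(K-1)};\xi^{(K)})\,\nabla_1f_n(h^{(K)},y;\zeta),$$

$$V_n(h,y;\xi)=\nabla_2f_n(h^{(K)},y;\zeta).$$

### 3.2. Algorithm

Each device stores $x,y,p,q$ and $h$, where $h^{(0)}=x$. At iteration $t$ it draws a fresh sample $\xi$ and computes the following, with the device index suppressed:

$$\begin{aligned}
\hat x_t&=x_t-\gamma_x\eta p_t,\qquad \hat y_t=y_t+\gamma_y\eta q_t,\qquad \hat h_t^{(0)}=\hat x_t,\\
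\hat h_t^{(k)}&=(1-\alpha\eta^2)\big(h_t^{(k)}-g^{(k)}(h_t^{(k-1)};\xi^{(k)})\big)+g^{(k)}(\hat h_t^{(k-1)};\xi^{(k)}),\\
\hat p_t&=(1-\rho_x\eta)p_t+\rho_x\eta\,u_t,\qquad u_t=U(\hat h_t,\hat y_t;\xi),\\
\hat q_t&=(1-\rho_y\eta)q_t+\rho_y\eta\,v_t,\qquad v_t=V(\hat h_t,\hat y_t;\xi).
\end{aligned}\tag{1}$$

If $\tau$ divides $t+1$, each stored variable $z_{t+1}$ is the average of $\hat z_t$ over the devices. Otherwise $z_{t+1}=\hat z_t$.

All devices start from $(x_0,y_0)$. Mini-batches of size $M$ give $h_0^{(k)}$ as an estimate of $g^{(k)}(h_0^{(k-1)})$, and $(p_0,q_0)$ as an estimate of the two directions at the exact inner values.

## 4. Theoretical Analysis

Samples are independent across devices, levels and iterations, and sampled values and derivatives are unbiased. We write $|\cdot|$ for the Euclidean norm and use a bar for the average over devices. The first three assumptions are those of Zhang et al. (2024).

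**Assumption 4.1.** Each $g_n^{(k)}(\cdot;\xi^{(k)})$ is $C_g$-Lipschitz with an $L_g$-Lipschitz Jacobian. Each $f_n(\cdot,\cdot;\zeta)$ is $C_f$-Lipschitz in its first argument and has an $L_f$-Lipschitz gradient.

**Assumption 4.2.** Sampled derivatives have variance at most $\sigma^2$, and sampled inner values have variance at most $\delta^2$.

**Assumption 4.3.** Each $f_n$ is $\mu$-strongly concave in $y$.

The fourth assumption is absent from their theorem statement, but they invoke it in the proofs of their Lemmas B.6, B.9 and B.10. Remark 4.8 shows that it cannot be dropped.

**Assumption 4.4 (Homogeneity).** The expected functions $g_n^{(k)}=g^{(k)}$ and $f_n=f$ do not depend on $n$.

Set $C_G=C_g^K$, $\kappa=L_f/\mu$, $\ell=C_GL_f$, $\lambda=C_g^{K-1}C_fL_g$, and

$$L_F=\lambda\sum_{j=0}^{K-1}C_g^j+\ell C_G,\qquad \Lambda_k=\lambda\sum_{j=k}^{K-1}C_g^j+(1+\kappa)\ell C_G\quad(0\le k\le K).$$

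Throughout, $O(\cdot)$ hides a factor $C_0\tilde C^K$. Here $\tilde C$ depends only on $C_g$, and $C_0$ depends only on the constants in the assumptions and on $\alpha,\rho_x,\rho_y,\gamma_y$. The original bound also hides a factor exponential in $K$ (Zhang et al., 2024, Remark 4.5).

**Theorem 4.5.** *Let Assumptions 4.1–4.4 hold, and let the positive hyperparameters satisfy*

$$\begin{aligned}
\eta&\le\min\Big\{1,\frac1{\sqrt\alpha},\frac1{\rho_x},\frac1{\rho_y},\frac1{4\sqrt{\tau\alpha C_g}},\frac1{4\tau\sqrt{\rho_y\gamma_yL_f}}\Big\},\\
\gamma_y&\le\min\Big\{\frac1{6L_f},\frac{\rho_y}{14L_f\sqrt\kappa},\frac{\rho_x}{2\sqrt{\mu L_f}}\Big\},\\
\gamma_x&\le\min\Big\{\frac{\gamma_y\mu^2}{13\ell^2},\frac{\rho_y\mu}{78\ell^2},\frac{\rho_x}{9L_F},\frac{\sqrt\alpha}{9\sum_{k=1}^K(k+1)\Lambda_k}\Big\}.
\end{aligned}\tag{2}$$

*Then*

$$\begin{aligned}
&\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[|\nabla\Phi(\bar x_t)|^2+C_G^2L_f^2|y^*(\bar x_t)-\bar y_t|^2\Big]\\
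&\quad\le\frac{2(\Phi(x_0)-\Phi^*)}{\gamma_x\eta T}+\frac{20C_G^2L_f^2}{\gamma_y\eta\mu T}|y_0-y^*(x_0)|^2+O\Big(\tau^2\eta^2+\frac\eta N+\frac1{\eta^2MT}\Big).
\end{aligned}\tag{3}$$

**Corollary 4.6.** *Under Assumptions 4.1–4.4, Theorem 4.4 of Zhang et al. (2024) holds with its stated step sizes and constants.*

Their step-size conditions imply (2), as we check at the end of the appendix. Their bound has the same first two terms as (3) and the larger remainder

$$O(\tau^2\eta^2)+\sum_{j=2}^5O(K\tau^{2j}\eta^{2j})+O\Big(\frac{K^2}{\eta T}+\eta^2K^2+\frac{\eta K^2}N+\frac{K^2}{\eta^2MT}\Big).$$

*Remark 4.7.* For large $T$, take $\eta\asymp\sqrt{N/T}$, $\tau\asymp T^{1/4}/N^{3/4}$ and $M\asymp\sqrt{T/N}$. Then (3) is $O(1/\sqrt{NT})$. Reaching accuracy $\epsilon^2$ therefore takes $O(1/(N\epsilon^4))$ samples per device and $O(1/\epsilon^3)$ communications.

*Remark 4.8.* Without Assumption 4.4, both bounds fail. Take $K=1$, $N=2$, no noise, $x_0=y_0=0$, and

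$$g_1(x)=2x,\quad g_2(x)=0,\quad f_1(z,y)=-y^2/2,\quad f_2(z,y)=2\sin z-y^2/2.$$

Both primal directions vanish identically, so $\bar x_t=0$ for all $t$. But $\Phi(x)=\sin x$, so the left side of (3) is at least $1$. The right side tends to $0$ when $\tau=2$, $\eta=T^{-1/2}$ and $M=T$.

**Proof sketch of Theorem 4.5.** Let $X$ be the root mean square of the primal momentum over time, devices and randomness. The inner estimators move at a speed proportional to $X$ (Lemma A.3). Their disagreement and bias are therefore controlled by $X$ (Lemmas A.4 and A.5), and so are the errors of the momenta and of the dual variable (Lemma A.6). The descent inequality supplies a term $-X^2$ that absorbs all of these.

**Differences from the Original Proof.** Three points in the original argument need repair.

1. Its Lemma B.4 applies the local update at communication times too. Averaging does not commute with a nonlinear $g^{(k)}$, so an extra term appears, called $J$ below. Everything in our proof that involves $J$, $B$ or $\phi$ serves only to handle this term.
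2. Its Lemma B.2 treats the noise in $u_t$ as centered, although $\hat h_t$ depends on the same sample. Equation (12) corrects this.
3. Its inequalities (72) and (76), which fix the step sizes, sum to more than (71) and (75) allow. Our estimates are sharp enough to cover the stated step sizes.

## 5. Conclusion

The convergence theorem for LocalSMCGDAM follows from a few linear inequalities between time-averaged errors. In the homogeneous setting of the original analysis, this argument proves the full theorem, including the effect of averaging on the inner estimators.

## A. Appendix: Theoretical Proof

**Notation.** For an array $z=(z_n)_{n\le N}$, put $|z|^2=\frac1N\sum_n|z_n|^2$ and $\Pi z=z-\bar z$. Maps act on each device separately, and a single vector is identified with a constant array. For a random sequence, put

$$\|z\|^2=\frac1T\sum_{t<T}\mathbb E|z_t|^2,\qquad \|z\|_1=\frac1T\sum_{t<T}\mathbb E|z_t|.$$

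All iterates are square integrable by induction on $t$. Define

$$X=\|p\|,\qquad R^2=\frac{\ell^2|y_0-y^*(x_0)|^2}{\gamma_y\eta\mu T},\qquad \varepsilon^2=\tau^2\eta^2+\frac\eta N+\frac1{\eta^2MT},\qquad a=\alpha\eta^2,\qquad P=C_GC_f.$$

**We write $A\lesssim A'$ for $A\le A'+O(\varepsilon)$.** No factor is hidden in front of $A'$. We often use $\eta\le\tau\eta\le\varepsilon$ and $\tau\eta=O(1)$.

Let $G^{(k)}=g^{(k)}\circ\cdots\circ g^{(1)}$ and $\mathbf G(x)=(x,G^{(1)}(x),\dots,G^{(K)}(x))$. Let $y^\circ(z)=\arg\max_yf(z,y)$. Let $U(h,y)$ and $V(h,y)$ be the directions formed from exact derivatives. By independence of the levels, they are the means of the sampled directions.

Sampled primal directions have norm at most $P$, so $|p_t|\le P$ and $X\le P$.

A *round* $I$ consists of the iterations $t<T$ with $t_0\le t<t_0+\tau$, where $\tau$ divides $t_0$. The devices agree at the start of every round except the first. At time $0$, every variable is within $O(M^{-1/2})$ of its exact value in root mean square. Thus every stored variable $z$, and each residual $e^{(k)}$ defined below, satisfies

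$$\Big(\frac1T\sum_I\mathbb E|\Pi z_{t_0}|^2\Big)^{1/2}=O\big((MT)^{-1/2}\big)=O(\eta\varepsilon).\tag{4}$$

**Lemma A.1.** *Let $0<\beta\le1$.*

*(a) Suppose $z_{t+1}=W_t((1-\beta)z_t+b_t+m_t)$, where the $W_t$ are deterministic linear maps of norm at most one and the $m_t$ are martingale differences. Then*

$$\|z\|\le\sqrt{\frac{\mathbb E|z_0|^2}{\beta T}}+\frac{\|b\|}\beta+\frac{\|m\|}{\sqrt\beta}.$$

*(b) Suppose $z_0=0$ and $z_{t+1}=(1-\beta)z_t+b_t$, where $b_t=0$ unless $\tau$ divides $t+1$. Then*

$$\|z\|_1\le\frac{\|b\|_1}\beta,\qquad\|z\|\le\frac{\sqrt{1+\beta\tau}}{\beta\sqrt\tau}\|b\|.$$

*Proof.* Unroll the recursion and bound the contributions of $z_0$, $b$ and $m$ separately. The weights $\pi_{ti}=(1-\beta)^{t-1-i}$, $i<t$, sum to at most $1/\beta$ over either index, and so do their squares. This gives the initial term and the $\|\cdot\|_1$ bound. By orthogonality of martingale differences, it also gives the term in $m$. For $b$, sum over $t$ the inequality

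$$\Big(\sum_i\pi_{ti}|b_i|\Big)^2\le\Big(\sum_{i:\,b_i\ne0}\pi_{ti}\Big)\sum_i\pi_{ti}|b_i|^2.$$

The first factor on the right is at most $1/\beta$ in (a), and at most $\sum_{j\ge0}(1-\beta)^{j\tau}\le1+1/(\beta\tau)$ in (b). □

**Lemma A.2.** *(a) The map $U$ and its sampled versions satisfy*

$$|U(h,y)-U(\tilde h,\tilde y)|\le\lambda\sum_{k=0}^{K-1}|h^{(k)}-\tilde h^{(k)}|+\ell|h^{(K)}-\tilde h^{(K)}|+\ell|y-\tilde y|.$$

*(b) The map $y^\circ$ is $\kappa$-Lipschitz, and $\nabla\Phi(x)=U(\mathbf G(x),y^*(x))$ is $\Lambda_0$-Lipschitz.*

*(c) For $h$ with $h^{(0)}=x$, put*

$$\mathcal E(h)=\lambda\sum_{k=1}^{K-1}|h^{(k)}-G^{(k)}(x)|+(1+\kappa)\ell|h^{(K)}-G(x)|,\qquad\phi(s)=\min\{s,\sqrt{2Ps}\}.$$

*Then $|U(h,y)-U(\mathbf G(x),y)|$ and $\ell|y^\circ(h^{(K)})-y^*(x)|$ are both at most $\phi(\mathcal E(h))$.*

*Proof.* For (a), change one factor of the product at a time.

Let $y=y^\circ(z)$ and $\tilde y=y^\circ(\tilde z)$. Strong concavity gives

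$$\mu|y-\tilde y|\le|\nabla_2f(z,\tilde y)|\le L_f|z-\tilde z|,$$

$$\mu|y-\tilde y|^2\le f(z,y)-f(z,\tilde y)+f(\tilde z,\tilde y)-f(\tilde z,y)\le2C_f|z-\tilde z|.$$

The first line is the Lipschitz bound on $y^\circ$. The difference $\Phi(\tilde x)-\Phi(x)$ lies between the values of $f(G(\tilde x),\cdot)-f(G(x),\cdot)$ at $y^*(x)$ and at $y^*(\tilde x)$. Continuity of $y^*$ then gives the formula for $\nabla\Phi$, and (a) gives its Lipschitz constant.

The second line reads $\ell^2|y-\tilde y|^2\le2P\kappa\ell|z-\tilde z|$. Together with the first, it proves (c) for $y^\circ$. The difference of the values of $U$ is at most $\min\{\mathcal E,2P\}\le\phi(\mathcal E)$. □

**The inner residuals.** Put $\Delta h_t=\hat h_t-h_t$ and $e_t^{(k)}=h_t^{(k)}-g^{(k)}(h_t^{(k-1)})$, and define $\hat e_t^{(k)}$ likewise from $\hat h_t$. Let $\tilde g=g^{(k)}(\cdot;\xi^{(k)})-g^{(k)}$ be the noise at level $k$ in iteration $t$. By (1),

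$$\hat e_t^{(k)}=(1-a)e_t^{(k)}+m_t^{(k)},\qquad m_t^{(k)}=\tilde g(\hat h_t^{(k-1)})-\tilde g(h_t^{(k-1)})+a\tilde g(h_t^{(k-1)}).\tag{5}$$

Both arguments of $\tilde g$ are independent of $\xi^{(k)}$. Hence the $m_t^{(k)}$ are martingale differences, and

$$\|m^{(k)}\|\le C_g\|\Delta h^{(k-1)}\|+a\delta.\tag{6}$$

At a communication, $e_{t+1}^{(k)}$ equals the device average of $\hat e_t^{(k)}$ plus

$$J_t^{(k)}=\frac1N\sum_ng^{(k)}(\hat h_{n,t}^{(k-1)})-g^{(k)}\Big(\frac1N\sum_n\hat h_{n,t}^{(k-1)}\Big).$$

Set $J_t^{(k)}=0$ at all other times. Lipschitz continuity and a Taylor expansion about the mean give

$$|J_t^{(k)}|\le\min\Big\{C_g|\Pi\hat h_t^{(k-1)}|,\ \frac{L_g}2|\Pi\hat h_t^{(k-1)}|^2\Big\}.\tag{7}$$

Split $e^{(k)}=Z^{(k)}+B^{(k)}$, where $B_0^{(k)}=0$ and $B_{t+1}^{(k)}=(1-a)B_t^{(k)}+J_t^{(k)}$. Lemma A.1(b) applies to $B^{(k)}$. Lemma A.1(a) applies to $Z^{(k)}$, with $b=0$ and with $W_t$ the identity or the average. It gives

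$$\|Z^{(k)}\|\lesssim\|m^{(k)}\|/\sqrt a.\tag{8}$$

**Lemma A.3.** *Both $\|\Delta h^{(k)}\|$ and $\|m^{(k)}\|$ are at most $C_g^k\gamma_x\eta X+O(\eta\varepsilon)$.*

*Proof.* Put $r_t^{(0)}=0$ and $r_t^{(k)}=C_gr_t^{(k-1)}+|e_t^{(k)}-\tilde g(h_t^{(k-1)})|$. By (1) and induction on $k$,

$$|\Delta h_t^{(k)}|\le C_g^k\gamma_x\eta|p_t|+ar_t^{(k)}.\tag{9}$$

In view of (6), it suffices to prove the crude bound $\|r^{(k)}\|=O(\varepsilon/\eta)$.

For $t$ in a round $I$, summing (9) gives

$$|\Pi\hat h_t^{(k-1)}|\le O(\tau\eta)+\nu_I,\qquad\nu_I=|\Pi h_{t_0}^{(k-1)}|+a\sum_{i\in I}r_i^{(k-1)}.$$

Use the linear bound in (7) when $\nu_I$ is the larger of these two terms, and the quadratic bound otherwise. This gives $|J_t^{(k)}|\le O(\tau^2\eta^2)+2C_g\nu_I$. There are at most $T/\tau$ communications, so (4) yields

$$\|J^{(k)}\|\le O(\tau^{3/2}\eta^2+\eta\varepsilon)+2C_ga\sqrt\tau\,\|r^{(k-1)}\|.$$

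Now apply Lemma A.1(b) to $B^{(k)}$, and (6), (8) and (9) to $Z^{(k)}$. Since $1\le\tau\le\varepsilon/\eta$,

$$\|B^{(k)}\|\le2C_g\sqrt{1+a\tau}\,\|r^{(k-1)}\|+O(\varepsilon/\eta),\qquad\|Z^{(k)}\|\le C_g\|r^{(k-1)}\|+O(\varepsilon/\eta).$$

Therefore

$$\|r^{(k)}\|\le C_g\|r^{(k-1)}\|+\|e^{(k)}\|+\delta\le4C_g\sqrt{1+a\tau}\,\|r^{(k-1)}\|+O(\varepsilon/\eta).$$

Since $a\tau\le1/(16C_g)$, iterating over $k$ finishes the proof. □

To measure disagreement, put $\mathrm{sd}(z)=(\mathbb E|\Pi z|^2)^{1/2}$. Let $[z]_I$ be the largest of $\mathrm{sd}(z_t)$ and $\mathrm{sd}(\hat z_t)$ over $t\in I$, and put $[z]^2=\frac1T\sum_I[z]_I^2$. Then $\|\Pi z\|$ and $\|\Pi\hat z\|$ are at most $\sqrt\tau\,[z]$.

**Lemma A.4.** *For $0\le k\le K$, we have $[h^{(k)}]\le kC_g^k\gamma_x\eta X+O(\eta\varepsilon)$. Moreover, $\|\Pi h\|+\|\Pi\hat y\|+\|\Pi p\|=O(\varepsilon)$.*

*Proof.* Since $|\Pi z|^2=\frac1{2N^2}\sum_{n,n'}|z_n-z_{n'}|^2$, a map common to all devices multiplies $\mathrm{sd}$ by at most its Lipschitz constant. Using this fact, and unrolling (5) within each round, we get

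$$[h^{(k)}]\le C_g[h^{(k-1)}]+[e^{(k)}],\qquad[e^{(k)}]\le\|m^{(k)}\|+O(\eta\varepsilon).\tag{10}$$

It is enough to show that

$$[p]+[y]=O(\eta+\eta\varepsilon).\tag{11}$$

Indeed, the devices share $x$ at the start of every round, so (11) gives $[x]\le\gamma_x\tau\eta[p]=O(\eta\varepsilon)$. The first claim then follows from (10) and Lemma A.3. The second follows because $\sqrt\tau(\eta+\eta\varepsilon)=O(\varepsilon)$.

To prove (11), replace $\hat h_t$ by $h_t$ in the sampled directions. By Lemma A.2(a) and Assumption 4.1,

$$(u_t,v_t)=(U,V)(h_t,\hat y_t)+\omega_t+b_t,\qquad|b_t|=O(|\Delta h_t|),\tag{12}$$

where $\omega_t$ is the sampling noise at $(h_t,\hat y_t)$. That point is fixed before the sample is drawn. Given the past, the $\omega_{n,t}$ are therefore centered and independent, with variance at most $P^2+\sigma^2$.

Put $\theta=1/(L_F+\ell^2)$ and $w=(\ell x,\theta\ell p,y,q)$. The pair $(x,e)$ determines $h$, so (1) and (12) take the form

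$$\hat w_t=w_t+\eta\Psi(w_t,e_t)+\eta H(\omega_t+b_t).$$

Here $H$ is a fixed linear map of norm $O(1)$, and $\Psi$ is $O(1)$-Lipschitz and common to all devices. The Lipschitz constant $c$ of $\Psi$ in $w$ is bounded independently of $K$, because $\theta L_F\le1$, $\theta\ell^2\le1$ and $\gamma_x/\theta\le\rho_x+\rho_y\mu$.

Summing from $t_0$ to $t\in I$ gives $\mathrm{sd}(\hat w_t)\le\Gamma_I+c\eta\sum_{i=t_0}^t\mathrm{sd}(w_i)$, where

$$\Gamma_I=\mathrm{sd}(w_{t_0})+O\Big(\tau\eta[e]_I+\eta\sqrt{|I|}+\eta\Big(\tau\sum_{i\in I}\mathbb E|b_i|^2\Big)^{1/2}\Big).$$

By induction on $t$, we have $[w]_I\le(1+c\eta)^\tau\Gamma_I$, which is $O(\Gamma_I)$ since $\tau\eta\le1/(4\sqrt{\rho_y\gamma_yL_f})$. Square and sum over the rounds. By (4), (10) and Lemma A.3,

$$[w]=O(\eta\varepsilon+[e]+\eta+\|\Delta h\|)=O(\eta+\eta\varepsilon).\qquad□$$

**Lemma A.5.** $\|\phi(\mathcal E(\bar h))\|\lesssim X/9$.

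*Proof.* Passing through the levels one at a time gives

$$|\bar h^{(k)}-G^{(k)}(\bar x)|\le|h^{(k)}-G^{(k)}(\bar x)|\le C_g^k|\Pi x|+\sum_{j=1}^kC_g^{k-j}|e^{(j)}|.$$

Hence $\mathcal E(\bar h)\le\Lambda_1|\Pi x|+\sum_k\Lambda_kC_g^{-k}(|Z^{(k)}|+|B^{(k)}|)$.

The function $\phi$ is increasing and concave with $\phi(0)=0$, so it is subadditive. Use its square-root bound on the terms in $B$ and its linear bound on the others:

$$\|\phi(\mathcal E(\bar h))\|\lesssim\sum_{k=1}^K\Lambda_kC_g^{-k}\|Z^{(k)}\|+\sum_{k=1}^K\big(2P\Lambda_kC_g^{-k}\|B^{(k)}\|_1\big)^{1/2}.$$

By (8) and Lemma A.3, $\|Z^{(k)}\|\lesssim C_g^k\gamma_xX/\sqrt\alpha$. By (7) and Lemma A.1(b), $\|B^{(k)}\|_1\le L_g[h^{(k-1)}]^2/(2a)$. Lemma A.4 now gives

$$\|\phi(\mathcal E(\bar h))\|\lesssim\frac{\gamma_xX}{\sqrt\alpha}\sum_{k=1}^K\Big(\Lambda_k+(k-1)\sqrt{PL_gC_g^{k-2}\Lambda_k}\Big).$$

Both $PL_gC_g^{k-2}=\lambda C_g^{k-1}$ and $\Lambda_k$ are at most $\Lambda_{k-1}$. The sum is thus at most $\sum_k(k+1)\Lambda_k$, and (2) completes the proof. □

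**Lemma A.6.** *Let $U_t=U(\bar h_t,\bar y_t)$ and $d_t=\bar y_t-y^\circ(\bar h_t^{(K)})$. Then*

$$\ell\|d\|\lesssim\tfrac32R+\tfrac16X,\qquad\|\bar p-U\|\lesssim R+\tfrac29X.$$

*Proof.* Put $V_t=V(\bar h_t,\bar y_t)$ and $D_t=-\langle V_t,d_t\rangle$. Strong concavity gives $D_t\ge\mu|d_t|^2$. A convex function $\psi$ with an $L$-Lipschitz gradient satisfies $|\nabla\psi(y)-\nabla\psi(\tilde y)|^2\le L\langle\nabla\psi(y)-\nabla\psi(\tilde y),y-\tilde y\rangle$ (Nesterov, 2004, Theorem 2.1.5). Hence also $D_t\ge|V_t|^2/L_f$. Define

$$Y=\ell\sqrt{\|D\|_1/\mu},\qquad Q=\frac\ell\mu\|\bar q-V\|,\qquad S=\frac{\ell\|\bar q\|}{\sqrt{\mu L_f}}.$$

The two lower bounds on $D_t$, with $\mu\le L_f$, give $\ell\|d\|\le Y$ and

$$S\le Y+Q.\tag{13}$$

*The momenta.* Communication preserves device averages. With $\beta=\rho_x\eta$, we therefore have

$$\bar p_{t+1}-U_{t+1}=(1-\beta)(\bar p_t-U_t)+(1-\beta)(U_t-U_{t+1})+\beta(\bar u_t-U_{t+1}).$$

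The same identity holds for $\bar q-V$ with $\beta=\rho_y\eta$. By (12) and Lemmas A.3 and A.4, the sequence $(\bar u_t-U_{t+1},\bar v_t-V_{t+1})$ equals $\bar\omega_t$ plus a sequence of norm

$$O(\|\Delta h\|+\|\Pi h\|+\|\Pi\hat y\|)=O(\varepsilon).$$

Independence of the devices gives $\sqrt\beta\,\|\bar\omega\|=O(\sqrt{\eta/N})$. Now apply Lemma A.1(a), bounding the increments of $U_t$ and $V_t$ by Lemmas A.2(a) and A.3:

$$\|\bar p-U\|\lesssim\frac{L_F\gamma_xX+\ell\gamma_y\|\bar q\|}{\rho_x},\qquad\|\bar q-V\|\lesssim\frac{\ell\gamma_xX+L_f\gamma_y\|\bar q\|}{\rho_y}.$$

By (2), these give

$$\|\bar p-U\|\lesssim\frac X9+\frac S2,\qquad Q\lesssim\frac X{78}+\frac S{14}.\tag{14}$$

*The dual variable.* Now let $\beta=\gamma_y\eta\le1/(6L_f)$. Then $d_{t+1}=d_t+\beta(V_t+s_t)$, where

$$s_t=\bar q_t-V_t-\big(y^\circ(\bar h_{t+1}^{(K)})-y^\circ(\bar h_t^{(K)})\big)/\beta.$$

Lemmas A.2(b) and A.3 give $\frac\ell\mu\|s\|\lesssim Q+\frac{\ell^2\gamma_x}{\mu^2\gamma_y}X\le Q+\frac X{13}$. Expanding the square,

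$$\begin{aligned}
\frac{|d_{t+1}|^2-|d_t|^2}\beta&\le-2D_t+\mu|d_t|^2+\frac{|s_t|^2}\mu+\frac{|V_t|^2+|s_t|^2}{3L_f}\\
&\le-\frac23D_t+\frac4{3\mu}|s_t|^2.
\end{aligned}$$

Averaging over $t$ gives $\|D\|_1\le\frac{3\,\mathbb E|d_0|^2}{2\beta T}+\frac2\mu\|s\|^2$. Also $(\mathbb E|d_0|^2)^{1/2}\le|y_0-y^*(x_0)|+O(M^{-1/2})$. Taking square roots,

$$Y\lesssim\frac54R+\frac32\Big(Q+\frac X{13}\Big).\tag{15}$$

*Solving the inequalities.* From (13) and (14), $Q\lesssim Y/13+X/72$. Then (15) gives $\frac{23}{26}Y\lesssim\frac54R+\frac17X$. Hence $Y\lesssim\frac32R+\frac16X$, which proves the first claim. Next, (13) gives $S\lesssim2R+\frac15X$, and (14) gives the second claim. □

**Proof of Theorem 4.5.** Lemmas A.2, A.5 and A.6 give

$$\ell\|\bar y-y^*(\bar x)\|\le\ell\|d\|+\|\phi(\mathcal E(\bar h))\|\lesssim\tfrac32R+\tfrac13X,$$

$$\|\bar p-\nabla\Phi(\bar x)\|\le\|\bar p-U\|+\|\phi(\mathcal E(\bar h))\|+\ell\|\bar y-y^*(\bar x)\|\lesssim\tfrac52R+\tfrac23X.$$

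By Cauchy–Schwarz, $(c_1R+c_2X)^2\le(c_1^2/20+c_2^2)(20R^2+X^2)$. Since $\frac{9/4+25/4}{20}+\frac19+\frac49=\frac{353}{360}$,

$$\|\bar p-\nabla\Phi(\bar x)\|^2+\ell^2\|\bar y-y^*(\bar x)\|^2\le\tfrac{353}{360}(20R^2+X^2)+O\big(\varepsilon(R+X)+\varepsilon^2\big).\tag{16}$$

We have $\bar x_{t+1}=\bar x_t-\gamma_x\eta\bar p_t$, and $\nabla\Phi$ is $\Lambda_0$-Lipschitz. Summing the descent inequality gives

$$\|\nabla\Phi(\bar x)\|^2+\|\bar p\|^2\le\frac{2(\Phi(x_0)-\Phi^*)}{\gamma_x\eta T}+\|\bar p-\nabla\Phi(\bar x)\|^2+\Lambda_0\gamma_x\eta X^2.$$

The last term is $O(\varepsilon X)$ because $X\le P$. By Lemma A.4, $\|\bar p\|^2=X^2-\|\Pi p\|^2\ge X^2-O(\varepsilon^2)$. Adding (16),

$$\begin{aligned}
\|\nabla\Phi(\bar x)\|^2+\ell^2\|\bar y-y^*(\bar x)\|^2\le{}&\frac{2(\Phi(x_0)-\Phi^*)}{\gamma_x\eta T}+20R^2\\
&-\tfrac7{360}(20R^2+X^2)+O\big(\varepsilon(R+X)+\varepsilon^2\big).
\end{aligned}$$

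By Young's inequality, the second line is at most $O(\varepsilon^2)$. This is (3). □

**Proof of Corollary 4.6.** The conditions of Zhang et al. (2024) include all the bounds on $\eta$ in (2), the first bound on $\gamma_y$, and the first two bounds on $\gamma_x$. In our notation, they also require

$$\gamma_y\le\frac{3\rho_y^2\mu}{100L_f^2},\qquad\gamma_y\le\frac{15\rho_x^2}{8\mu(K+1)},\tag{17}$$

$$\gamma_x^2\le\frac{\rho_x^2}{96(K+1)\big(\ell^2C_G^2+\lambda^2\sum_{j=0}^{K-1}C_g^{2j}\big)},\qquad\gamma_x^2\le\frac{\mu^2}{24K\sum_{k=1}^K\tilde w_k(2C_g^2)^k}.\tag{18}$$

Dropping two nonnegative terms from their definition of $\tilde w_k$ leaves

$$\frac{\alpha C_g^{2k}\tilde w_k}{\mu^2}\ge16\Big(\lambda\sum_{j=k}^{K-1}C_g^j\Big)^2+16(\ell C_G)^2+500(\kappa\ell C_G)^2\ge\frac{\Lambda_k^2}{0.127}.$$

The last step is Cauchy–Schwarz with $\frac1{16}+\frac1{16}+\frac1{500}=0.127$.

Multiplying each bound in (17) by $\gamma_y\le1/(6L_f)$ gives $\gamma_y^2\le\rho_y^2/(200L_f^2\kappa)$ and $\gamma_y^2\le5\rho_x^2/(32\mu L_f)$. These imply the remaining bounds on $\gamma_y$ in (2).

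By Cauchy–Schwarz, the first bound in (18) gives $\gamma_x\le\rho_x/(\sqrt{96}\,L_F)\le\rho_x/(9L_F)$. Finally, $(k+1)^2\le\frac94\,2^k$ for every integer $k\ge1$, so the second bound in (18) gives

$$\frac{\gamma_x^2}\alpha\Big(\sum_{k=1}^K(k+1)\Lambda_k\Big)^2\le\frac{9K\gamma_x^2}{4\alpha}\sum_{k=1}^K2^k\Lambda_k^2\le\frac94\cdot\frac{0.127}{24}<\frac1{81}.$$

Thus (2) holds, and Theorem 4.5 applies. □
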